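# The Fidelity–Diversity Frontier of Single-Image Generation by Semi-Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patch-based generators are asked to produce many different images whose patch distribution is close, in optimal transport, to that of a single reference. We determine exactly how far these two demands are compatible. For every stationary ergodic texture over a finite alphabet, we compute the largest entropy per pixel that any generator can have at a given transport loss, in the limit where the patch area is proportional to the logarithm of the reference size. The answer is the concave envelope of two regimes. In the first, optimal outputs carry asymptotically no information about the reference. In the second, they are noisy copies of pieces of it that are much larger than a patch. Recombination at the scale of the patch never does better. When the entropy of a patch exceeds the logarithm of the reference size and the loss is small, no generator is more diverse than the reference plus independent pixel noise. Relaxing the reference marginal leaves the frontier of a single texture unchanged. For a reference containing several textures it gives a gain, which we compute. The proofs use Pollard's inequality from additive combinatorics and Austin's weak Pinsker theorem.

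## 1 Introduction

Synthesis from a single example has two goals. The output should have the local statistics of the reference, and it should be something other than the reference. The first goal is commonly pursued by minimizing an optimal transport (OT) cost between patch distributions. This cost is minimized by the reference itself, so the second goal has to be paid for in loss. In this article we ask how much diversity a given loss allows, whatever the algorithm, and what the generators that reach this limit look like.

### 1.1 Related Work

**Texture and Single-Image Synthesis**

Single-image generation was popularized by SinGAN [24]. Transport costs between patches are used for texture synthesis in [11] and for single-image generation in [5, 8]. Verbatim copying is a well-documented artifact of patch methods [1]. Our starting point is the work of Mignon, Galerne, Hidane, Louchet and Mille [19]. They observe that balanced OT tends to return images very close to the reference. They replace it by semi-unbalanced OT (SUOT), in which the reference marginal is only penalized, and report more varied outputs.

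On the theoretical side, Levina and Bickel [15] prove consistency of a resampling scheme for mixing fields. The set of images sharing a fixed family of statistics is studied in [25]. With a fixed family, the statistics do not identify the particular sample, so copying is not forced.

**Shotgun Assembly**

Whether the exact patch histogram determines an image is the shotgun assembly problem of Mossel and Ross [20]. For $M$ independent pixels, uniform over $q$ values, and $k\times k$ patches, Ding and Liu [7] locate the threshold at $k^2\log q=\log M$. Non-uniform labels are studied in [10]. McGoff and Pavlov [18] compute the entropy of the images whose patches all belong to a random list, each patch being admitted independently. These works concern exact matching. We allow every patch to be distorted, and we assume neither independence nor mixing.

**Information-Theoretic Thresholds**

Comparing the information in a block with the logarithm of the sample size is classical. This comparison governs soft covering [12] and the estimation of block distributions from one sample path [17, 21]. Hunt, Kamb and Ganguli [13] use it to locate memorization in local diffusion models. It describes one patch at a time. Our problem is to count whole images, whose overlapping patches must all be matched at once.

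### 1.2 Contributions and Plan of the Paper

Our main result, Theorem 3, gives the entire fidelity–diversity frontier for every ergodic texture. We know of no earlier determination of it, even for independent binary pixels. Theorem 5 describes the near-optimal generators in each regime. Theorem 10 gives the frontier when the outputs must also have the local statistics of the texture. Theorem 11 quantifies the gain of SUOT over OT.

Section 2 states the main results. Section 3 presents the converse and achievability bounds behind them. Section 4 contains Theorems 10 and 11, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 The Fidelity–Diversity Frontier

Pixels take values in a finite set $\mathcal A$ with $q\ge2$ elements. We fix a cost $c:\mathcal A^2\to[0,1]$ that vanishes exactly on the diagonal, for instance a rescaled squared difference of colors. Let $Q_n=\{0,\dots,n-1\}^2$, and let $|\cdot|$ denote the sup norm on $\mathbb Z^2$. Logarithms are natural, and $H$ is Shannon entropy.

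The *texture* is a stationary ergodic field $R\in\mathcal A^{\mathbb Z^2}$ with law $\mu$. The *reference* is its restriction to $Q_m$ and has $M=m^2$ pixels. Outputs are images on $Q_n$ and have $N=n^2$ pixels. In this section $n=m$. The cost between two $k\times k$ patches is $C(\mathbf x,\mathbf y)=k^{-2}\sum_{u\in Q_k}c(\mathbf x_u,\mathbf y_u)$.

**Definition 1** (SUOT patch loss [19])**.** *Let $a$ and $b$ be the uniform probability vectors on all patch positions of an image $x$ and of the reference. For $\rho\in(0,\infty]$, set*

$$\mathrm{SUOT}^\rho(x,R)=\min_{\pi\ge0,\ \pi_1=a}\ \langle C,\pi\rangle+\rho\,\mathrm{KL}(\pi_2|b),$$

*where $\pi_1,\pi_2$ are the marginals of $\pi$. The value $\rho=\infty$ gives balanced OT.*

The plan $a\otimes b$ shows that this loss is at most $1$.

**Definition 2** (Generator)**.** *A generator is a conditional law of an output $X$ given the reference. Its loss and its diversity are*

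$$\mathrm{Loss}=\mathbb E\,\mathrm{SUOT}^\rho(X,R),\qquad \mathrm{Div}=H(X|R)/N.$$

A generator may depend on $\mu$ and use unlimited computation. We measure diversity by entropy, rather than by pixelwise variance, because a random cyclic shift of the reference already has the variance of independent samples at vanishing loss. We study

$$\Sigma_k(D)=\max\{\mathrm{Div}:\mathrm{Loss}\le D\},\qquad F_k(\theta)=\max\,(\mathrm{Div}-\theta\,\mathrm{Loss}).$$

The second maximum is attained by the *Gibbs generator*, which outputs $x$ with probability proportional to $\exp(-\theta N\,\mathrm{SUOT}^\rho(x,R))$ and does not use $\mu$. Throughout, $\mu$ and $\rho$ are fixed and

$$k\to\infty,\qquad \frac{\log M}{k^2}\to r\in(0,\infty).\tag{1}$$

### 2.1 Background on Stationary Textures

The entropy rate of a stationary field $X$ is $h(X)=\lim_\ell \ell^{-2}H(X_{Q_\ell})$. We write $h=h(R)$ and $h(X|Y)=h(X,Y)-h(Y)$. A *joining* is a stationary law $P$ of a pair $(X,Y)$ of $\mathcal A$-valued fields with $Y\sim\mu$. The law of $X$ is free. The cost and the information rate of $P$ are

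$$c(P)=\mathbb E_P\,c(X_0,Y_0),\qquad I(P)=h_P(X)-h_P(X|Y)=h-h_P(Y|X).$$

A *factor* is a measurable image under a map that commutes with translations. We use four classical facts about $\mathbb Z^2$-actions [6, 9, 14] and one deep theorem.

- **(E1)** Entropy rates are affine in the law and do not increase under factors. By Fano's inequality, modifying each pixel with probability at most $\varepsilon$ changes them by an amount that tends to $0$ with $\varepsilon$.
- **(E2)** For an ergodic field, the averages over $Q_\ell$ of an integrable function converge in $L^1$ to its mean. Also, $-\ell^{-2}\log\mu(R_{Q_\ell})\to h$ in probability.
- **(E3)** With $\prec$ the lexicographic order, $\iota_v=-\log\mu(R_v\,|\,R_u,\ u\prec v)$ has mean $h$.
- **(E4)** (Rokhlin's lemma.) For all $\ell$ and $\varepsilon>0$, an i.i.d. uniform field on $[0,1]$ has as a factor a family of disjoint $\ell\times\ell$ squares that covers the origin with probability at least $1-\varepsilon$.
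- **(E5)** (Austin [3, Theorem 15.1].) For every $\varepsilon>0$, a free ergodic $\mathbb Z^2$-action is isomorphic to the product of an i.i.d. field and a system of entropy less than $\varepsilon$.

### 2.2 Motivation

The following count is heuristic and is not used in the proofs. Suppose that each output patch is related to its match through a joining $P$. If patches were disjoint, each could choose its source freely, which is worth $\log M\approx rk^2$. The entropy per pixel would be

$$h_P(X|Y)+\min\{I(P),r\}.\tag{2}$$

Now let patches overlap, and consider a set $S$ of positions matched through one common translation. Choosing the translation still earns $rk^2$. Following it costs $I(P)$ on each pixel of $S+Q_k$, and there are at least $|S|+k^2-1$ such pixels. When $I(P)>r$, the gain is used up on the border of the region. This suggests replacing (2) by

$$e_r(P)=\begin{cases}h_P(X)&\text{if }I(P)\le r,\\ h_P(X|Y)&\text{if }I(P)>r.\end{cases}\tag{3}$$

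A general generator has many more options. It can vary the joining inside a patch, blend several sources at one pixel, reuse parts of the reference, and select sources that happen to agree on their overlap. We show that none of these improves on (3).

### 2.3 The Frontier

#### 2.3.1 Main Formula

For $\theta\ge0$, let

$$F_{\rm fresh}(\theta)=\sup_{I(P)\le r}\big[h_P(X)-\theta c(P)\big],\qquad F_{\rm copy}(\theta)=\mathbb E\log\sum_{x\in\mathcal A}e^{-\theta c(x,R_0)}.$$

The *noisy copy* of parameter $\theta$ draws the pixels $X_u$ independently given $R$, with probabilities proportional to $e^{-\theta c(\cdot,R_u)}$. Since $h_P(X|Y)\le H(X_0|Y_0)$, every joining satisfies

$$h_P(X|Y)-\theta c(P)\le F_{\rm copy}(\theta),\tag{4}$$

with equality for the noisy copy.

**Theorem 3** (Fidelity–diversity frontier)**.** *For every ergodic texture, every $\rho\in(0,\infty]$ and every $\theta\ge0$,*

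$$F_k(\theta)\longrightarrow F(\theta):=\max\{F_{\rm fresh}(\theta),F_{\rm copy}(\theta)\}=\sup_P\big[e_r(P)-\theta c(P)\big].$$

*For every $D>0$,*

$$\Sigma_k(D)\longrightarrow\Sigma(D):=\inf_{\theta\ge0}\big[F(\theta)+\theta D\big].$$

Thus $\Sigma$ is the least concave nondecreasing function above the points $(c(P),e_r(P))$. It does not depend on $\rho$. Appendix C.1 derives the theorem from the bounds of Section 3.

#### 2.3.2 Structure of Optimal Generators

Fix an optimal plan $\pi$ for each output and reference. A *match* of a patch position $u$ is a reference position drawn from $\pi(\cdot|u)$. Fix also a sequence $\omega_k\to\infty$, which may grow arbitrarily slowly.

**Definition 4** (Leakage and incoherence)**.** *Let $\mathrm{Leak}=I(X;R)/N$. Choose a uniform output pixel, independent uniform positions $U,U'$ of patches containing it, and independent matches $V,V'$ of these positions. Let*

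$$\mathrm{Inc}=\mathbb P\big(|(V-U)-(V'-U')|>\omega_k\big).$$

Small incoherence means that overlapping patches are almost always matched through nearly the same translation. The output then follows the reference over regions much larger than a patch.

**Theorem 5** (The two regimes)**.** *Let $\theta>0$.*

*(i) If $F_{\rm fresh}(\theta)>F_{\rm copy}(\theta)$, there is $\delta>0$ such that every sequence of generators satisfies*

$$\mathrm{Div}-\theta\,\mathrm{Loss}\le F(\theta)-\delta\,\mathrm{Leak}+o(1).$$

*(ii) If $F_{\rm copy}(\theta)>F_{\rm fresh}(\theta)$, the same holds with $\mathrm{Inc}$ in place of $\mathrm{Leak}$.*

In particular, the Gibbs generator has $\mathrm{Leak}\to0$ in case (i) and $\mathrm{Inc}\to0$ in case (ii).

**Corollary 6** (Small losses)**.** *(i) If $r\ge h$, then $\Sigma(D)\to h$ as $D\to0$.*

*(ii) If $r<h$, there is $D_0>0$ such that, for every $D\in(0,D_0]$, a noisy copy has loss at most $D$ and diversity $\Sigma(D)$. Moreover, $\mathrm{Loss}\to0$ implies $\mathrm{Div}\to0$ and $\mathrm{Inc}\to0$ for every sequence of generators.*

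Both statements are proved in Appendix C.2. The threshold $k^2h=\log M$ is a counterpart, for approximate matching, of the threshold of [7]. It does not assert exact identifiability.

#### 2.3.3 Exact Computation in a Simple Case

Let the pixels be independent fair bits, let $c$ be the Hamming cost, and let $r<\log2$. Write $H_2$ for the binary entropy, and define $D_r\in(0,1/2)$ by $H_2(D_r)=\log2-r$. We have $I(P)\ge\log2-H_2(c(P))$, with equality for independent bit flips. Hence

$$F_{\rm fresh}(\theta)=\log2-\theta D_r,\qquad F_{\rm copy}(\theta)=\log(1+e^{-\theta}).$$

The difference $F_{\rm fresh}-F_{\rm copy}$ is concave, vanishes with positive slope at $0$, and tends to $-\infty$. It therefore has one positive zero $\theta_c$. With $D_c=(1+e^{\theta_c})^{-1}<D_r$,

$$\Sigma(D)=\begin{cases}H_2(D),&D\le D_c,\\ \log2-\theta_c(D_r-D),&D_c\le D\le D_r,\\ \log2,&D\ge D_r.\end{cases}$$

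The loss of the Gibbs generator is $-F_k'(\theta)$, and by convexity it converges to $-F'(\theta)$ for $\theta\ne\theta_c$. The transition is thus discontinuous. For $D_r=1/4$, that is $r\approx0.131$, we find $\theta_c\approx2.44$. At this value the loss jumps from $0.25$ to $0.080$, and the diversity from $0.693$ to $0.280$.

## 3 Converse and Achievability

### 3.1 The Converse Bound

We state the converse for a reference made of $J$ images, sampled from independent ergodic textures $\mu_1,\dots,\mu_J$. Their sides $m_j$ satisfy $m_j^2/M\to\eta_j>0$, where $M=\sum_jm_j^2$. We assume (1) and $N\ge M$. The vector $b$ is uniform on all their patch positions, and positions in different images are at infinite distance. Let $\nu_j$ be the expected mass that $\pi$ sends to image $j$.

When $J=1$, call a sequence of generators *realistic* if, for each fixed $\ell$, the law of an $\ell\times\ell$ window of $X$ at a uniform position converges to that of $R_{Q_\ell}$.

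**Proposition 7** (Converse)**.** *Let $\theta,\delta\ge0$ and $\lambda\in(0,1]$. Suppose that $\varphi_j\in\mathbb R$ and $\kappa_j\ge0$ are such that every joining $P$ of $\mu_j$ satisfies*

$$h_P(X)-\theta c(P)-\varphi_j\le\lambda\min\{I(P),\ \kappa_j(I(P)-r)-\delta\}.\tag{5}$$

*Let $\delta'=\delta/\max(1,\kappa_1,\dots,\kappa_J)$. Then every sequence of generators satisfies*

$$\mathrm{Div}+(1-\lambda)\mathrm{Leak}+\lambda\delta'\,\mathrm{Inc}-\theta\,\mathbb E\langle C,\pi\rangle-\sum_j\nu_j\varphi_j\le o(1).\tag{6}$$

*For a realistic sequence, (5) is needed only when $X\sim\mu$ under $P$.*

The proof, in Appendix A, groups patches that share a translation into *sources*. An entropy argument shows that each source costs its information about the output, minus $\log M$. The next lemma shows that no source can gain more than it costs.

**Lemma 8** (Overlap inequality)**.** *Let $S,K\subset\mathbb Z^2$ be finite and nonempty, and let $w(z)=|S\cap(z-K)|/|K|$. Let $r,\delta,\kappa\ge0$, with either $\kappa\le1$ or $|K|/\kappa$ an integer. Given numbers $I_z\ge0$, set $g_z=\min\{I_z,\kappa(I_z-r)-\delta\}$. Then, with sums over $z\in S+K$,*

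$$\sum_zw(z)g_z\le\Big(\sum_zI_z-r|K|\Big)^+-\frac{\delta}{\max(1,\kappa)}\sum_zw(z)(1-w(z)).$$

### 3.2 Achievability

**Proposition 9** (Achievability)**.** *Let $J=1$, $n=m$ and $\rho=\infty$. For every joining $P$ there is a sequence of generators with*

$$\limsup\mathrm{Loss}\le c(P),\qquad\liminf\mathrm{Div}\ge e_r(P).$$

*If $X\sim\mu$ under $P$, the sequence can be chosen realistic.*

Ergodicity alone gives no rate at which two independent samples acquire similar patch distributions. The construction in Appendix B therefore keeps a component of the reference with very small entropy, supplied by (E5), and resamples the rest.

## 4 Applications to Texture Synthesis

### 4.1 Realistic Generators

Pixel noise usually alters the local statistics of a texture, and one may wish to forbid it. Let

$$I_\mu(D)=\min\{I(P):X\sim\mu,\ c(P)\le D\}$$

be the rate–distortion function under perfect perceptual quality [4]. The minimum exists by compactness, since $I(P)=h-\inf_\ell\ell^{-2}H(Y_{Q_\ell}|X_{Q_\ell})$ is lower semicontinuous.

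**Theorem 10** (Realistic frontier)**.** *Let $J=1$ and $n=m$. Let $\Psi$ be the largest convex function on $[0,\infty)$ below $I_\mu(D)\,\mathbf 1\{I_\mu(D)>r\}$. For every $D>0$, the largest limiting diversity of a realistic sequence with $\limsup\mathrm{Loss}\le D$ is $h-\Psi(D)$.*

### 4.2 References with Several Textures

We return to the setting of Section 3.1. Write $F_j$ for the function $F$ of the texture $\mu_j$.

**Theorem 11** (Gain from semi-unbalancing)**.** *Suppose that $N/M\to\infty$ and $\theta>0$. Then*

$$F_k(\theta)\longrightarrow\begin{cases}\displaystyle\theta\rho\log\sum_j\eta_j\exp\Big(\frac{F_j(\theta)}{\theta\rho}\Big),&\rho<\infty,\\[2mm] \displaystyle\sum_j\eta_jF_j(\theta),&\rho=\infty.\end{cases}$$

By Jensen's inequality, SUOT is strictly better than OT unless all the $F_j(\theta)$ are equal. The optimum uses the textures in proportions $\nu_j\propto\eta_je^{F_j(\theta)/(\theta\rho)}$. At leading order, the whole gain comes from changing these proportions. Appendix C.3 proves Theorems 10 and 11.

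## 5 Conclusion

We have computed the largest diversity compatible with a given patch transport loss. Because patches overlap, the optimum is reached by fresh synthesis, by noisy copying, or by mixing the two.

The results concern entropy per pixel at leading order, for a single-scale loss over a finite alphabet. Rearrangements of very large tiles are invisible at this order, although they may matter visually. The bounds apply to every algorithm, but they do not say which images gradient descent finds. Multiscale losses and the nearest-neighbor limit, in which $\rho\to0$ as $k$ grows, remain open.

## A Proofs of Section 3.1

### A.1 Proof of Lemma 8

Let $\bar w=\min(1,|S|/|K|)$. Then $w\le\bar w$ and $\sum_zw(z)=|S|\ge\bar w|K|$, so

$$\sum_zw(z)g_z\le\kappa\bar w\Big(\sum_zI_z-r|K|\Big)-\delta\sum_zw(z).$$

This proves the lemma when $\kappa\bar w\le1$.

Otherwise $\tau=|K|/\kappa$ is an integer smaller than both $|S|$ and $|K|$. Pollard's inequality [22], in its torsion-free form, states that

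$$\sum_z\min\{|K|w(z),\tau\}\ge\tau(|S|+|K|-\tau).\tag{7}$$

For completeness, list $S$ and $K$ in lexicographic order. For $1\le i\le\tau$, consider the chain of index pairs

$$(i,1),\dots,(i,|K|-i+1),(i+1,|K|-i+1),\dots,(|S|,|K|-i+1).$$

These chains are disjoint, and the sums of the corresponding elements increase strictly along each. Every $z$ therefore occurs at most $\min\{|K|w(z),\tau\}$ times. Adding the lengths $|S|+|K|-2i+1$ gives (7).

Put $s=1/\kappa$ and

$$\Lambda(w)=\min\Big\{\frac ws,\frac{1-w}{1-s}\Big\}=\frac{\min(w,s)-sw}{s(1-s)}.$$

Then (7) reads $\sum_z\Lambda(w(z))\ge|K|$. For $w\in[0,1]$ we also have

$$wg_z\le I_z-(r+\delta/\kappa)\Lambda(w).$$

Indeed, this holds at $w=0,s,1$, and both sides are affine between these points. Summing over $z$ and using $\Lambda(w)\ge w(1-w)$ finishes the proof. ∎

### A.2 A Selection Bound

We regard the $J$ textures as one field $R$ on $\mathbb V=\{1,\dots,J\}\times\mathbb Z^2$, with translations acting on the second coordinate. Define $\iota_v\ge0$ as in (E3) within each texture. The following bound is in the spirit of [23].

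**Lemma 12.** *Let $\Gamma$ be a finitely-valued random variable, arbitrarily dependent on $R$, and let $E\subset\mathbb V$ be a finite set determined by $\Gamma$. Then*

$$H(R_E|\Gamma)\ge\mathbb E\sum_{v\in E}\iota_v-I(\Gamma;R).$$

*Proof.* For each value $\gamma$ of $\Gamma$, let $p_\gamma$ be the law of $R_{E(\gamma)}$ given $\Gamma=\gamma$. Set $Z_\gamma=p_\gamma(R_{E(\gamma)})\exp\sum_{v\in E(\gamma)}\iota_v$.

Order $\mathbb V$ by texture and then lexicographically, and factor $p_\gamma$ into successive conditional probabilities. This writes $Z_\gamma$ as a product of likelihood ratios, each with conditional mean at most $1$ given all earlier pixels. Hence $\mathbb EZ_\gamma\le1$. By Jensen's inequality,

$$\mathbb E\log\frac{Z_\Gamma\,\mathbb P(\Gamma)}{\mathbb P(\Gamma|R)}\le\log\sum_\gamma\mathbb P(\gamma)\,\mathbb EZ_\gamma\le0,$$

which is the claim. ∎

### A.3 Proof of Proposition 7

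Pass to a subsequence along which the left side of (6) converges to its upper limit. Fix integers $L>p\ge2$. We let $k\to\infty$, then $L\to\infty$, then $p\to\infty$.

**Step 1: sampling finitely many patches.** Put

$$d=\lfloor k/(p+1)\rfloor,\qquad K=\{1,\dots,p\}^2,\qquad\mathcal Z=Q_L+K.$$

The *cell* $z\in\mathbb Z^2$ is the square $dz+Q_d$. Let $\mathcal B$ be the union of the cells $z\in\mathcal Z$.

Choose an origin $O$ uniformly in $Q_{n-Lk}$. Independently for each $t\in Q_L$, choose $U_t$ uniformly in $O+dt+Q_d$ and draw a match $V_t$ of it. Define

$$\sigma_t=V_t-(U_t-O),\qquad\bar X_u=X_{O+u},\qquad Y^t_u=R_{\sigma_t+u},$$

where $X$ is extended by a constant outside $Q_n$. In these coordinates, patch $t$ contains all the cells $z\in t+K$, and its matching cost compares $\bar X$ with $Y^t$. Let $j(t)$ be the texture containing $V_t$.

The position $U_t$ is independent of $(X,R)$ and within $o(1)$ of uniform in total variation. An optimal plan has $\mathrm{KL}(\pi_2|b)\le1/\rho$. Hence the law of $(R,V_t)$ is within $o(1)$ of a law whose divergence from $\mathrm{law}(R)\otimes b$ is at most $1/\rho$. Events of vanishing probability under this product therefore have vanishing probability for $(R,V_t)$. With (E2), we obtain the following property.

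**(T)** Let $f$ be an integrable function of the texture, and let $f_v$ be its value on $R$ seen from $v$. For every constant $A$,

$$\max_G\ k^{-2}\Big|\sum_{u\in G}\Big(f_{\sigma_t+u}-\int f\,d\mu_{j(t)}\Big)\Big|\to0\quad\text{in probability},$$

where $G$ ranges over the rectangles in $[-Ak,Ak]^2$.

The uniformity in $G$ follows by cutting the box into squares of side $\lfloor\varepsilon k\rfloor$ and applying (E2) to $f$ and $|f|$.

**Step 2: sources and their limits.** Pass to a subsequence along which $\mathbb P(|\sigma_t-\sigma_{t'}|=i)$ converges for all $t,t'$ and all integers $i$. Choose $g_k\to\infty$, with $g_k\le k$, so slowly that

$$\lim_{i\to\infty}\limsup_k\ \mathbb P\big(i<|\sigma_t-\sigma_{t'}|\le L^2g_k\big)=0.\tag{8}$$

Join $t$ and $t'$ when $|\sigma_t-\sigma_{t'}|\le g_k$, and call the connected components $S\subset Q_L$ *sources*. The *pattern* $\zeta$ records the sources, their textures, and the differences $\sigma_t-\sigma_{t'}$ within each source. It lies in a fixed countable set and is tight by (8).

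For each $z\in\mathcal Z$, recenter the fields $\bar X$ and $(Y^t)_t$ at an independent uniform pixel of cell $z$. Along a further subsequence, their joint laws with $\zeta$ converge. Conditionally on $\zeta$, each limit has three properties:

- it is stationary, since $d\to\infty$;
- $Y^t$ has law $\mu_{j(t)}$, by (T);
- the fields $Y^t$ of one source are translates of one another.

So each pair $(\bar X,Y^t)$ is a joining. Denote its cost by $c_{t,z}$, the entropy rate of $\bar X$ by $h_z$, and its information rate by $I_{S,z}$, which depends on $t$ only through its source $S$. These numbers are functions of $\zeta$. We write $\mathbb E_\zeta$ for expectation under the limit law of $\zeta$.

For a realistic sequence, the conditional laws of $\bar X$ average to $\mu$. By ergodicity each of them equals $\mu$. This accounts for the last sentence of the proposition.

Define

$$\Delta_S=\sum_{z\in S+K}I_{S,z}-r(p+1)^2.$$

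**Step 3: the entropy bound.** We claim that

$$\limsup_k\frac{H(\bar X_{\mathcal B}|R)}{d^2}\le\mathbb E_\zeta\Big[\sum_zh_z-\sum_S\Delta_S^+\Big],\qquad\limsup_k\frac{H(\bar X_{\mathcal B})}{d^2}\le\mathbb E_\zeta\sum_zh_z.\tag{9}$$

Call $S$ *active* if $\Delta_S>0$. This is determined by $\zeta$, with no source active if $\zeta$ has limit probability zero. Let $\sigma_S$ and $Y^S$ be $\sigma_t$ and $Y^t$ for the first $t\in S$, and let $h(S)$ be the entropy rate of the texture of $S$.

Different sources may use the same reference pixels. To handle this, join two active sources when $|\sigma_S-\sigma_{S'}|\le Lk$, and call the components *clusters*. The sets $\sigma_S+\mathcal B$ of different clusters are disjoint. The *anchor* of a cluster is $\sigma_S$ for its first source.

Let $\gamma$ record $\zeta$, the clusters, and the differences $\sigma_S-\sigma_{S'}$ within each cluster. It takes $k^{O(1)}$ values. For $1\le i\le L^2$, let $\Gamma_i$ consist of $\gamma$ and the anchors of the clusters with at least $i$ sources. Each anchor takes $O(M)$ values, and it is listed as many times as its cluster has sources. Hence

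$$\sum_iH(\Gamma_i)\le\mathbb E[\text{number of active sources}]\,\log M+o(k^2).\tag{10}$$

Fix $\ell$ and one of the $\ell^2$ grids of $\ell\times\ell$ squares. Let $B$ range over the grid squares contained in a cell of $\mathcal B$. They cover all but $o(k^2)$ pixels of $\mathcal B$.

For $B$ in cell $z$, let $E_B$ be the union of the sets $\sigma_S+B$ over the active $S$ with $z\in S+K$. This union is disjoint once $g_k\ge\ell$. Write $Y_B=R_{E_B}$ for the tuple of the corresponding blocks. Since $(\Gamma_1,R)$ determines $(\gamma,Y_B)$,

$$H(\bar X_{\mathcal B}|R)\le H(\Gamma_1|R)+\sum_BH(\bar X_B,Y_B|\zeta)-\sum_BH(Y_B|\gamma)+o(k^2).\tag{11}$$

We bound the last sum from below by the greedy argument for submodular functions [16]. Let $\chi(v)$ be the number of $B$ with $v\in E_B$, and let $E^i=\{\chi\ge i\}$. Each source contributes at most $1$ to $\chi(v)$. So $E^i$ involves only clusters with at least $i$ sources, and it is determined by $\Gamma_i$.

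Condition on $\gamma$, and identify each pixel by its cluster and its position relative to the anchor. The sets $E_B$ and $E^i$ are then deterministic. Order the pixels by decreasing $\chi$, and let $H_v$ be the entropy of $R_v$ given the preceding pixels. The chain rule gives

$$H(R_{E_B})\ge\sum_{v\in E_B}H_v,\qquad H(R_{E^i})=\sum_{v\in E^i}H_v.$$

The right sides, summed over $B$ and over $i$ respectively, both equal $\sum_v\chi(v)H_v$. Averaging over $\gamma$, conditioning further on $\Gamma_i$, and applying Lemma 12, we get

$$\sum_BH(Y_B|\gamma)\ge\sum_iH(R_{E^i}|\Gamma_i)\ge\mathbb E\sum_B\sum_{v\in E_B}\iota_v-\sum_iI(\Gamma_i;R).$$

Since $H(\Gamma_1|R)+\sum_iI(\Gamma_i;R)\le\sum_iH(\Gamma_i)$, inequality (11) becomes

$$H(\bar X_{\mathcal B}|R)\le\sum_iH(\Gamma_i)+\sum_BH(\bar X_B,Y_B|\zeta)-\mathbb E\sum_B\sum_{v\in E_B}\iota_v+o(k^2).\tag{12}$$

We average (12) over the $\ell^2$ grids, divide by $d^2$, and estimate the three terms.

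By (10) and (1), the first has upper limit at most $\mathbb E_\zeta\sum_{S\text{ active}}r(p+1)^2$.

In the second, concavity of entropy lets us replace the laws of the squares of a cell by their average. Letting $k\to\infty$ and then $\ell\to\infty$ bounds it by the sum over $z$ of the expected joint entropy rates of $\bar X$ and the relevant $Y^S$. This is at most

$$\mathbb E_\zeta\Big[\sum_zh_z+\sum_{S\text{ active}}\ \sum_{z\in S+K}\big(h(S)-I_{S,z}\big)\Big].$$

In the third, the squares of one cell form a rectangle. By (T), (E3) and $\iota\ge0$, the subtracted quantity has lower limit at least $\mathbb E_\zeta\sum_{S\text{ active}}|S+K|\,h(S)$.

These three estimates give the first bound in (9). The second bound follows in the same way from $H(\bar X_{\mathcal B})\le H(\zeta)+\sum_BH(\bar X_B|\zeta)+o(k^2)$.

**Step 4: conclusion.** Tile the plane by translates of $\mathcal B$, use subadditivity of entropy, and average over the tilings. Since $|\mathcal B|\ge L^2d^2$, this gives $\mathrm{Div}\le H(\bar X_{\mathcal B}|R)/(Ld)^2+o(1)$. The same bound without conditioning holds for $H(X)/N=\mathrm{Div}+\mathrm{Leak}$. All but $O(pL)$ cells of $\mathcal Z$ lie in exactly $p^2$ of the sets $t+K$. Hence (9) yields

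$$\mathrm{Div}+(1-\lambda)\mathrm{Leak}\le\frac1{L^2}\,\mathbb E_\zeta\Big[\frac1{p^2}\sum_t\sum_{z\in t+K}h_z-\lambda\sum_S\Delta_S^+\Big]+O\Big(\frac pL\Big)+o(1).\tag{13}$$

The cells $t+K$ asymptotically fill a fraction $p^2/(p+1)^2$ of patch $t$. Therefore

$$\theta\,\mathbb E\langle C,\pi\rangle+\sum_j\nu_j\varphi_j\ge\frac1{L^2p^2}\,\mathbb E_\zeta\sum_t\sum_{z\in t+K}\big(\theta c_{t,z}+\varphi_{j(t)}\big)-\frac{2\theta}p-o(1).\tag{14}$$

Let $w_S(z)=|S\cap(z-K)|/p^2$. If $z-K\subset Q_L$, then $\sum_Sw_S(z)(1-w_S(z))$ is the probability that independent uniform $t,t'\in z-K$ lie in different sources. The positions $U_t,U_{t'}$ and their matches are within $O(1/p)+o(1)$ in total variation of those in Definition 4, the chosen pixel being $O+dz$. By (8), offsets within one source differ by more than $\omega_k$ with vanishing probability. Thus

$$\mathrm{Inc}\le\frac1{L^2}\,\mathbb E_\zeta\sum_S\sum_zw_S(z)(1-w_S(z))+O\Big(\frac1p+\frac pL\Big)+o(1).\tag{15}$$

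Finally, put $r'=r(1+1/p)^2$. Put $\kappa_j'=p^2/\lceil p^2/\kappa_j\rceil$ if $\kappa_j>1$, and $\kappa'_j=\kappa_j$ otherwise. Then $\kappa'_j\le\kappa_j$, and $\kappa_j'\to\kappa_j$ as $p\to\infty$. Since $I(P)\le\log q$, condition (5) holds for $r'$, $\kappa_j'$ and $\varphi_j+\varepsilon_p$, where $\varepsilon_p\to0$. Lemma 8 then gives, for every source,

$$\frac1{p^2}\sum_{t\in S}\sum_{z\in t+K}\big(h_z-\theta c_{t,z}-\varphi_{j(t)}-\varepsilon_p\big)\le\lambda\Delta_S^+-\lambda\delta'\sum_zw_S(z)(1-w_S(z)).$$

Sum over $S$ and combine with (13)–(15). The limit of the left side of (6) is at most $\varepsilon_p+O(1/p+p/L)$, with a constant independent of $p$ and $L$. Let $L\to\infty$ and then $p\to\infty$. ∎

## B Proof of Proposition 9

By a diagonal argument, it suffices to reach the stated loss and diversity, and the law under $P$ of any fixed window of $X$, up to an arbitrarily small error. We construct outputs on a probability space carrying $R$. Their conditional laws given the reference are the generators.

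**Step 1: realizing the joining by a channel.** Use (E4), with a field independent of $R$, to obtain disjoint $\ell\times\ell$ squares covering a fraction at least $1-1/\ell$ of the plane. Let $Z$ be the indicator field of their corners, so that $h(Z)\to0$ as $\ell\to\infty$.

Independently in each square, draw $X^0$ given $R$ from $P(X_{Q_\ell}|Y_{Q_\ell})$, using a second i.i.d. field. Elsewhere let $X^0$ be constant. The law of $(X^0,R)$ converges weakly to $P$. Conditioning on $Z$ gives

$$\begin{aligned}h(X^0)&\le h(Z)+\ell^{-2}H_P(X_{Q_\ell}),\\ h(R|X^0)&\le h(Z)+\ell^{-2}H_P(Y_{Q_\ell}|X_{Q_\ell})+\ell^{-1}\log q,\\ h(X^0|R)&\ge(1-1/\ell)\,\ell^{-2}H_P(X_{Q_\ell}|Y_{Q_\ell}).\end{aligned}$$

The right sides tend to $h_P(X)$, $h_P(Y|X)$ and $h_P(X|Y)$. Every joining satisfies $h(X)+h(Y|X)-h(X|Y)=h$, so the left sides have the same limits.

The output $X^0_{Q_m}$ has diversity tending to $h(X^0|R)$. The identity plan bounds its loss by $\mathbb Ec(X^0_0,R_0)$. This settles the case $I(P)>r$.

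**Step 2: resampling.** Suppose now that $I(P)\le r$. After mixing $P$ with a small multiple of the product of its marginals, we may assume $I(P)<r$. Take a small $\varepsilon>0$ with $I(P)+8\varepsilon<r$, and a large $\ell$ in Step 1.

If $h>0$, the shift acts freely. Otherwise, by ergodicity, one nonzero translation would fix almost every configuration, which forces $h=0$. So (E5) expresses $R$ as a factor of the product of an i.i.d. field and an ergodic system $\Omega$ of entropy less than $\varepsilon$. If $h=0$, take $\Omega$ to be the texture itself.

Gather all the i.i.d. fields into one field $\xi$. Then $(X^0,R)$ is a factor of $(\Omega,\xi)$, and this product is ergodic. The value of $(X^0,R)$ at the origin can be approximated in probability by a function of finitely many coordinates of $\xi$ and of a finitely-valued function $W_0$ on $\Omega$. Translating, we obtain jointly ergodic fields $W$ and

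$$(X^1_u,Y^1_u)=\psi\big(W_u,\xi_{u+[-\ell_0,\ell_0]^2}\big),\qquad h(W)\le\varepsilon.$$

By Step 1 and (E1), we can arrange that $\mathbb P(Y^1_0\ne R_0)\le\varepsilon$. We can also arrange that the cost of $(X^1,Y^1)$, its information rate $I^1$, the rate $h(X^1)$ and the prescribed window law are within $2\varepsilon$ of those of $P$.

Let $X$ be defined like $X^1$, with the same $W$ and an independent copy of $\xi$. We output $X_{Q_m}$. Then

$$H(X_{Q_m}|R_{Q_m})\ge H(X_{Q_m}|R,W)=H(X_{Q_m}|W_{Q_m})\ge M\big(h(X^1)-\varepsilon-o(1)\big).$$

**Step 3: matching.** This is a two-sided soft covering argument, in the manner of [12]. Write $\mathbf x_u,\mathbf y_u,\mathbf w_u$ for the patches of $X,Y^1,W$ at position $u$. Let $p(\mathbf x,\mathbf y|\mathbf w)$ be the law of a patch of $(X^1,Y^1)$ given the patch of $W$. Define

$$\beta(\mathbf x,\mathbf y|\mathbf w)=\frac{p(\mathbf x,\mathbf y|\mathbf w)}{p(\mathbf x|\mathbf w)\,p(\mathbf y|\mathbf w)}$$

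when this ratio is defined and at most $e^{(I^1+2\varepsilon)k^2}$, and $\beta=0$ otherwise. For a patch of $(X^1,Y^1,W)$, (E2) shows that $k^{-2}$ times the logarithm of the ratio converges in probability to

$$h(X^1,W)+h(Y^1,W)-h(X^1,Y^1,W)-h(W)\le I^1+\varepsilon.$$

The truncation therefore occurs with vanishing probability.

Let $n_u$ be the number of patch positions $v$ of $Q_m$ with $\mathbf w_v=\mathbf w_u$. Call $u$ *frequent* if $n_u\ge Me^{-3\varepsilon k^2}$. By (E2), some set of at most $e^{2\varepsilon k^2}$ patches of $W$ has probability $1-o(1)$. So the expected number of positions that are not frequent is $o(M)$. Set

$$A_{uv}=\mathbf 1\{u\text{ frequent},\ \mathbf w_v=\mathbf w_u\}\ \beta(\mathbf x_u,\mathbf y_v|\mathbf w_u)/n_u.$$

Condition on $(W,X)$. Each $\mathbf y_v$ has law $p(\cdot|\mathbf w_v)$ and is independent of all but $O(k^2)$ of the others. For a frequent $u$, the row sum $\sum_vA_{uv}$ has mean equal to the probability of no truncation given $(\mathbf x_u,\mathbf w_u)$. Its variance is at most

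$$O(k^2)\,e^{(I^1+2\varepsilon)k^2}/n_u\le O(k^2)\,e^{(I^1+5\varepsilon)k^2}/M\to0.$$

Hence $\mathbb E\sum_u|\sum_vA_{uv}-1|=o(M)$. Conditioning on $(W,Y^1)$ gives the same estimate for the columns.

We round as in [2]. Scale down the rows whose sum exceeds $1$, then the columns, and fill the remaining deficits with a nonnegative matrix. The result is doubly stochastic, and the added mass has expectation $o(M)$.

With $M'$ the number of patch positions, the definition of $\beta$ gives

$$\mathbb E\sum_{u,v}A_{uv}\,C(\mathbf x_u,\mathbf y_v)\le M'\,\mathbb Ec(X^1_0,Y^1_0).$$

Replacing the patches of $Y^1$ by those of $R$ raises the expected cost of a balanced plan by at most $\varepsilon$. Thus $\mathrm{Loss}\le c(P)+3\varepsilon+o(1)$. ∎

## C Proofs of Sections 2.3 and 4

### C.1 Proof of Theorem 3

By (E1), the function $s\mapsto\sup\{h_P(X)-\theta c(P):I(P)\le s\}$ is finite, concave and nondecreasing on $[0,\infty)$. Let $\kappa\ge0$ be a supergradient at $r$. Together with (4), this gives, for every joining,

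$$h_P(X)-\theta c(P)\le\min\big\{F_{\rm copy}(\theta)+I(P),\ F_{\rm fresh}(\theta)+\kappa(I(P)-r)\big\}.\tag{16}$$

So (5) holds with $\varphi=F(\theta)$, $\lambda=1$ and $\delta=0$. Since $\mathrm{Loss}\ge\mathbb E\langle C,\pi\rangle$, Proposition 7 gives $\limsup F_k(\theta)\le F(\theta)$.

The two expressions for $F$ agree by (4) and its equality case. Proposition 9 and $\mathrm{SUOT}^\rho\le\mathrm{SUOT}^\infty$ then give the matching lower bound.

Diversity is concave and loss is affine in the generator, and $X=R_{Q_m}$ has zero loss. Hence $\Sigma_k(D)=\inf_{\theta\ge0}[F_k(\theta)+\theta D]$ for $D>0$. Since $0\le F_k,F\le\log q$, this infimum and the one defining $\Sigma$ can be restricted to $\theta\le(\log q)/D$. The functions $F_k$ are $1$-Lipschitz, so they converge uniformly on that interval. ∎

### C.2 Proofs of Theorem 5 and Corollary 6

For Theorem 5(ii), inequality (16) gives (5) with $\varphi=F(\theta)$, $\lambda=1$ and $\delta=F_{\rm copy}(\theta)-F_{\rm fresh}(\theta)$.

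For Theorem 5(i), let $\varepsilon=F_{\rm fresh}(\theta)-F_{\rm copy}(\theta)$ and $\lambda=\log q/(\log q+\varepsilon)<1$. Then $I(P)-\varepsilon\le\lambda I(P)$. So (5) holds with $\varphi=F(\theta)$, slope $\kappa/\lambda$ and $\delta=0$. In both cases Proposition 7 gives the claim.

For Corollary 6(i), the joining $X=Y$ gives $F(\theta)\ge h$, and (4) gives $F(\theta)\le h+F_{\rm copy}(\theta)$. Since $F_{\rm copy}(\theta)\to0$ as $\theta\to\infty$, we get $\lim_{D\to0}\Sigma(D)=\inf F=h$.

For Corollary 6(ii), choose $h_1\in(r,h)$. By Fano's inequality, there is $\varepsilon>0$ such that $c(P)\le\varepsilon$ implies $I(P)\ge h_1$. For $\theta\ge\theta_0=(\log q)/\varepsilon$, it follows that $F_{\rm fresh}(\theta)\le0\le F_{\rm copy}(\theta)$.

Let $D(\theta)=-F'_{\rm copy}(\theta)$, which decreases continuously to $0$. The noisy copy of parameter $\theta$ has loss at most $D(\theta)$ and diversity $F_{\rm copy}(\theta)+\theta D(\theta)$. For $\theta\ge\theta_0$ this diversity is at least $\Sigma(D(\theta))$, and so equals it. We can thus take $D_0=D(\theta_0)$.

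Finally, choose $\kappa\ge1$ with $\kappa(h_1-r)\ge1+\log q$, and let $\theta\varepsilon\ge\log q+\kappa r+1$. Then

$$h_P(X)-\theta c(P)\le\kappa(I(P)-r)-1,$$

both when $c(P)\le\varepsilon$ and when $c(P)>\varepsilon$. With (4) and $F_{\rm copy}\ge0$, this gives (5) for $\varphi=F_{\rm copy}(\theta)$ and $\lambda=\delta=1$. Therefore

$$\mathrm{Div}+\mathrm{Inc}/\kappa\le\theta\,\mathrm{Loss}+F_{\rm copy}(\theta)+o(1).$$

If $\mathrm{Loss}\to0$, let $k\to\infty$ and then $\theta\to\infty$. ∎

### C.3 Proofs of Theorems 10 and 11

For Theorem 10, note that $\Psi$ is convex and bounded, hence nonincreasing. Let $-\theta\le0$ be the slope of a supporting line at $D$. Every joining with $X\sim\mu$ satisfies

$$e_r(P)-\theta c(P)\le h-\Psi(c(P))-\theta c(P)\le h-\Psi(D)-\theta D=:\varphi.$$

These joinings form a convex set containing $\mu\otimes\mu$. The supergradient argument of C.1, restricted to this set, gives (5) with this $\varphi$, $\lambda=1$ and $\delta=0$. Proposition 7 then yields $\limsup\mathrm{Div}\le h-\Psi(D)$.

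Conversely, for each $D'\ge0$, Proposition 9 achieves loss $D'$ with diversity $h-I_\mu(D')\mathbf 1\{I_\mu(D')>r\}$ by a realistic sequence. Random choices between two such sequences achieve the convex combinations. A diagonal argument achieves $h-\Psi(D)$.

For Theorem 11, apply Proposition 7 with $\varphi_j=F_j(\theta)$, as (16) allows. Let $\eta^k\to\eta$ be the masses that $b$ gives to the $J$ images. Data processing and convexity give $\mathbb E\,\mathrm{KL}(\pi_2|b)\ge\mathrm{KL}(\nu|\eta^k)$. Hence

$$\limsup F_k(\theta)\le\max_\nu\Big[\sum_j\nu_jF_j(\theta)-\theta\rho\,\mathrm{KL}(\nu|\eta)\Big],\tag{17}$$

where $\nu$ ranges over probability vectors, and $\nu=\eta$ is forced when $\rho=\infty$. This maximum is the expression in the theorem.

For the lower bound, fix $\nu$ and divide the output into strips of areas $(\nu_j+o(1))N$. Fill strip $j$ with $m_j\times m_j$ tiles. Draw them independently given the reference, from the Gibbs generator of image $j$ with $\rho=\infty$. Since $N/M\to\infty$, only $o(N)$ pixels are left over, and we set them to a constant.

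Match the patches inside each tile by its optimal balanced plan, and send the remaining $o(N)$ patches to $b$. The second marginal is uniform on each image, with masses tending to $\nu$. When $\rho=\infty$, moving a further mass $o(1)$ makes it equal to $b$. By Theorem 3, this generator asymptotically achieves the bracket in (17). ∎
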